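# Truthful Winner Determination in Combinatorial Reverse Auctions with Free Disposal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a combinatorial reverse auction with free disposal, a buyer must obtain $m$ items and may receive an item more than once. If the sellers have subadditive costs and report them honestly, a greedy protocol with polynomial communication comes within a factor $1+\ln m$ of the minimum cost. We show that almost none of this guarantee survives when the sellers are strategic. With two sellers, every deterministic or universally truthful mechanism with polynomial communication has approximation ratio $\Omega(m/\log m)$. Pricing the items one at a time achieves $m+1$, so *this simple mechanism is optimal up to a logarithmic factor*.

We then turn to mechanisms that are only truthful in expectation. Polynomial communication forces a ratio of $\Omega(\sqrt{m/\log m})$, already on a class of costs where $2m$ bits suffice for a non-truthful 2-approximation. For that class we give a nearly matching mechanism. These bounds are unconditional. Finally, unless $\mathcal{NP}\subseteq\mathcal{P}/\mathrm{poly}$, no polynomial-time mechanism that is truthful in expectation achieves ratio $m^{1/2-\epsilon}$, even for explicit bids whose supply queries are easy.

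## 1. INTRODUCTION

Combinatorial reverse auctions let a buyer procure items from sellers whose costs for bundles are not additive. Sandholm, Suri, Gilpin, and Levine [23] singled them out among combinatorial markets. With free disposal, their winners can be approximated within a logarithmic factor, whereas auctions and exchanges are inapproximable.

That guarantee concerns the submitted prices. It carries over to the true costs if the sellers have reason to reveal them. The Vickrey–Clarke–Groves (VCG) mechanism gives them such a reason, but needs optimal clearing. If every seller has a single ask, the greedy algorithm is monotone and can be made truthful [3]. Much less is known for sellers with many asks. Nisan and Ronen [17] showed that VCG payments cannot usefully be combined with approximate cost minimization. Minooei and Swamy [16] gave truthful mechanisms for facility location and vertex cover.

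In this paper we ask whether *any* efficient truthful mechanism retains the logarithmic ratio. The answer is no. For two sellers with subadditive costs and polynomial communication, the ratios are as follows.

| Incentive requirement | Lower bound | Upper bound |
|---|---|---|
| None | | $1+\ln m$ [4, 23] |
| Truthful in expectation | $\Omega(\sqrt{m/\log m})$ | $m+1$; $O(\sqrt{m\log m})$ on the class used for the lower bound |
| Deterministic or universally truthful | $\Omega(m/\log m)$ | $m+1$ |

For the smaller class of XOS costs, both lower bounds hold with the loss of one more factor of $\log m$.

Whether truthfulness limits efficient mechanisms has mostly been studied in forward auctions. Polynomial gaps are known there for value queries [6, 11], for succinct valuations with hard demand queries [10], for VCG-based mechanisms [20], and for the stronger requirement of dominant strategies [8, 19]. A polynomial communication gap is also known for deterministic mechanisms for public projects [18]. For general truthful auctions in the communication model, the published gaps that we know of are constant factors [1, 22]. They rest on Dobzinski's bound on the number of menus [7], which fails for truthfulness in expectation.

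Free disposal is an obstacle to lower bounds. The two-player characterizations of truthful mechanisms in [9, 14] assume that every item goes to exactly one player. With free disposal, one seller's bundle does not determine the other's, and there are useful truthful mechanisms that are not of VCG type.

Our proofs use no characterization. A seller bears an extra unit of cost only if he is paid for it on the margin. Along a chain of nested bundles, a mechanism with a good ratio can afford few such payments. We hide from each seller's menu the link of the chain where a payment is needed. For universal truthfulness we do this by adapting Dobzinski's bound. For truthfulness in expectation we use a grid construction that needs no bound on menus.

We first define the market and the classes of mechanisms, and bound the communication that each class needs. We then study running time when the bids are explicit.

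## 2. CLASSES OF TRUTHFUL REVERSE AUCTIONS

In this section computation is free, and only communication is counted.

### 2.1 Reverse Auctions with Strategic Sellers

**Definition 1.** *The buyer needs a set $M$ of $m\ge2$ items. Seller $i\in\{1,\dots,n\}$ has a private monotone cost function $c_i:2^M\to\{0,1,\dots,m^3\}$ with $c_i(\emptyset)=0$. An* allocation *is a tuple $(T_1,\dots,T_n)$ with union $M$. Because of free disposal, the bundles may overlap. The cost of the allocation is $\sum_i c_i(T_i)$, and $OPT$ is the minimum cost.*

A cost function is *subadditive* if $c(S\cup T)\le c(S)+c(T)$ for all $S,T$. It is *XOS* if it is a pointwise maximum of nonnegative additive functions. XOS functions are subadditive, and both classes are closed under addition. Subadditive costs are exactly those expressed by the asks of [23], where $c(T)$ is the cheapest way to cover $T$ with the seller's asks. By monotonicity, some optimal allocation is a partition.

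**Definition 2.** *A* mechanism *is a randomized communication protocol among the sellers. Its transcript and public coins determine an allocation and a payment to each seller. A seller's utility is his payment minus the true cost of his bundle. On a given class of cost functions, the mechanism*

- *has* ratio *$\alpha\ge1$ if its expected cost is at most $\alpha\cdot OPT$ on every profile;*
- *is* truthful in expectation *if, whatever the costs of the others, no seller can raise his expected utility by following the protocol for another cost function in the class;*
- *is* universally truthful *if its public coins select a deterministic truthful mechanism.*

This is the usual ex-post notion of truthfulness [7]. For universally truthful mechanisms we count bits in the worst case. For mechanisms that are truthful in expectation we count expected bits on the worst profile. Our lower bounds do not assume individual rationality or limit the payments.

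**Proposition 2.1** ([4, 23]). *Without truthfulness, ratio $1+\ln m$ is achievable for subadditive costs with polynomial communication.*

PROOF. Run the greedy covering algorithm on all asks $\langle T,c_i(T)\rangle$. In each of at most $m$ rounds, every seller names only his ask with the lowest price per uncovered item. The accepted prices sum to at most $(1+\ln m)\,OPT$. By subadditivity, the true cost is no larger. □

Free disposal also permits a simple truthful mechanism.

**Algorithm 2.1.**

1. Every seller $i$ announces $c_i(\{j\})$ for every item $j$.
2. Seller $i$ is offered the item prices $p_{ij}=\min_{i'\ne i}c_{i'}(\{j\})$.
3. Seller $i$ supplies an inclusion-maximal bundle $T_i$ among those maximizing $\sum_{j\in T}p_{ij}-c_i(T)$, and is paid $\sum_{j\in T_i}p_{ij}$.

**Proposition 2.2.** *For subadditive costs, Algorithm 2.1 is a deterministic truthful mechanism with ratio $(n-1)m+1$.*

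PROOF. Every seller gets his favorite bundle at prices that he cannot influence, so the mechanism is truthful. If $i$ has the lowest cost for $\{j\}$, then $p_{ij}\ge c_i(\{j\})$. By subadditivity, adding $j$ does not lower his utility, so $j\in T_i$. Thus all items are covered.

Let $(O_1,\dots,O_n)$ be an optimal partition. Comparing $T_i$ with $O_i$ gives
$$c_i(T_i)\le c_i(O_i)+\sum_{j\notin O_i}p_{ij}\le c_i(O_i)+m\sum_{i'\ne i}c_{i'}(O_{i'}).$$
Summing over $i$ proves the ratio. □

From now on there are two sellers.

### 2.2 Plateau Costs

Our hard profiles use cost functions with only four values.

**Definition 3.** *Fix an integer* base *$\beta\ge1$ and an integer* height *$H\ge\beta+1$. The* plateau cost *with* costly set *$P\subseteq M$ and a given family of nonempty* triggers *$W\subseteq M$ is*
$$c(T)=\begin{cases}0&\text{if }T=\emptyset,\\ H&\text{if }T\cap P\ne\emptyset,\\ \beta+1&\text{if }T\cap P=\emptyset\text{ and }T\text{ contains a trigger},\\ \beta&\text{otherwise.}\end{cases}$$
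*In the third case the seller is* surcharged*. We write $q_P$ for the plateau cost with costly set $P$ and no triggers.*

**Proposition 2.3.** *Plateau costs are subadditive. They are XOS if every trigger has at most $\beta+1$ items. Without truthfulness, the two costly sets suffice to find an allocation with ratio $1+1/\beta$.*

PROOF. Subadditivity follows from $\beta+1\le2\beta$.

For the XOS claim, take the additive functions $\beta\cdot\mathbf 1[j\in T]$ for $j\in M$, $H\cdot\mathbf 1[j\in T]$ for $j\in P$, and $(\beta+1)|T\cap W|/|W|$ for each trigger $W$. The last is at most $\beta$ unless $T\supseteq W$, so their maximum is $c$.

Finally, $q_P\le c\le(1+1/\beta)q_P$. If the costly sets are $P$ and $Q$, then one of $(M,\emptyset)$, $(\emptyset,M)$, and $(M\setminus P,P)$ is optimal for $(q_P,q_Q)$. □

So an algorithm can ignore the triggers. We will see that a truthful mechanism cannot.

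### 2.3 Universal Truthfulness

**Theorem 2.4.** *Let $t\ge1$ be an integer. Let $\beta=1$ for subadditive costs and $\beta=t$ for XOS costs. If $m\ge900\,\alpha\beta t$, then every universally truthful mechanism with ratio $\alpha$ for two sellers communicates more than $2^t/25-1$ bits.*

Suppose that a mechanism uses $C\le2^t/25-1$ bits. Set
$$H=\lceil20\alpha\beta\rceil,\qquad L=10H,\qquad U=(m+1)H+1,\qquad G=2HU.$$
The assumption on $m$ gives $m\ge(2L+2)(t+1)$ and $U+G\le m^3$.

We first make empty bundles unlikely. Reserve two items $e_1,e_2$, and restrict attention to cost functions of the class with values at most $U$. Let seller $i$ run the protocol with the cost $c_i(T)+G\cdot\mathbf 1[e_{3-i}\in T]$, and subtract $G\cdot\mathbf 1[e_{3-i}\in T_i]$ from his payment. The resulting mechanism is universally truthful and uses $C$ bits. We work with it for the rest of the proof.

If $T_i=\emptyset$, then the other seller supplies $e_i$. Hence, for every $S$ with $e_1\in S$ and $e_2\notin S$,
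$$\mathbb E\big[c_1(T_1)+c_2(T_2)+G\cdot\mathbf 1[T_1=\emptyset\text{ or }T_2=\emptyset]\big]\le\alpha\big(c_1(S)+c_2(M\setminus S)\big).\tag{1}$$

Now fix the coins, so that the mechanism is deterministic and truthful. Call a cost function $y$ of seller 2 *regular* if, against $y$, seller 1 gets a nonempty bundle when he reports cost $U$ for every nonempty bundle.

Against a regular $y$, every report $x$ with values below $U$ also gets a nonempty bundle. To see this, let the first report yield bundle $T$ and payment $p$, and suppose that $x$ yields $\emptyset$ and payment $p'$. Truthfulness gives $p-U\ge p'\ge p-x(T)$, a contradiction.

For regular $y$, let $\mathcal O_y$ be the finite set of pairs $(T,p)$ with $T\ne\emptyset$ that seller 1 can obtain by some report. Let $\pi_y$ be the largest payment among them. For $P\subseteq M$, define
$$f_y(P)=\Big\lfloor\min\big\{H,\ \pi_y-\max\{p:(T,p)\in\mathcal O_y,\ T\cap P=\emptyset\}\big\}\Big\rfloor,$$
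where an empty maximum is $-\infty$. This is the payment that seller 1 loses by refusing the items of $P$, truncated and rounded. For irregular $y$, put $f_y=0$. In both cases $f_y$ is monotone, with values in $\{0,\dots,H\}$.

We need two facts about these functions. The first adapts the fooling-set argument of Dobzinski [7].

**Lemma 2.5.** *As $y$ varies, there are at most $2^C+1$ different functions $f_y$.*

PROOF. For regular $y$, define $x_y(\emptyset)=0$ and
$$x_y(T)=(m+1)H-f_y(M\setminus T)\quad\text{for }T\ne\emptyset.$$
This function is monotone, and its nonzero values lie in $[mH,(m+1)H]$. Since $(1-1/m)(m+1)H\le mH$, it is the maximum of the additive functions $x_y(S)\,|T\cap S|/|S|$ over $S\ne\emptyset$. So it is XOS, and seller 1 may report it.

It suffices to show that the transcript on $(x_y,y)$ determines $f_y$. Suppose that regular $y$ and $y'$ give the same transcript. The inputs with a given transcript form a rectangle, so $(x_y,y')$ and $(x_{y'},y)$ give it too. Let $(T_0,p_0)$ be the common outcome of seller 1. Regularity gives $T_0\ne\emptyset$. For every $(T,p)\in\mathcal O_{y'}$,
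$$p+f_y(M\setminus T)\le p_0+f_y(M\setminus T_0)\le\pi_y.$$
The first inequality is truthfulness at $(x_y,y')$. The second holds because $(T_0,p_0)\in\mathcal O_y$.

It follows that $\pi_{y'}\le\pi_y$, and by symmetry the two are equal. If $(T,p)\in\mathcal O_{y'}$ and $T\cap P=\emptyset$, we now have $\pi_{y'}-p\ge f_y(M\setminus T)\ge f_y(P)$. Thus $f_{y'}\ge f_y$, and by symmetry $f_{y'}=f_y$. □

**Lemma 2.6.** *Let seller 1 have a plateau cost with costly set $P$, and let $D$ meet all of his triggers. If he is surcharged against a regular $y$, then $f_y(P\cup D)>f_y(P)$.*

PROOF. Let $p$ be his payment. He does not prefer an outcome with payment $\pi_y$, so $p-(\beta+1)\ge\pi_y-H$. Hence $\pi_y-p\le H-2$. His bundle avoids $P$, so $f_y(P)\le\lfloor\pi_y-p\rfloor$.

A nonempty bundle that avoids $P\cup D$ costs him only $\beta$. By truthfulness, it pays at most $p-1$. Therefore $f_y(P\cup D)\ge\lfloor\pi_y-p\rfloor+1$. □

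PROOF (of Theorem 2.4). We construct a random profile in which one item $j$ causes a surcharge for whoever supplies it. Each seller holds $j$ in a large table, at an address determined by the other seller's costly set.

Let $d=t+1$ and $M_0=M\setminus\{e_1,e_2\}$. Draw the following, independently of the coins of the mechanism.

1. Draw $\ell,k\in\{0,\dots,L-1\}$ and $z,w\in\{0,1\}^t$ uniformly and independently.
2. Draw from $M_0$, uniformly and pairwise disjointly, a set $P'$ of $\ell d$ items, a set $Q'$ of $kd$ items, an item $j$, and $4t$ labeled items $a_i^0,a_i^1,b_i^0,b_i^1$ for $1\le i\le t$. For $v\in\{0,1\}^t$, write $a(v)=\{a_i^{v_i}:1\le i\le t\}$, and define $b(v)$ likewise.
3. Put $P=P'\cup b(w)$ and $Q=Q'\cup a(z)$. Let $V_1$ be $M_0$ without $P$ and the $a$-items. Let $V_2$ be $M_0$ without $Q$ and the $b$-items.
4. Draw tables $g:\{0,1\}^t\to V_1$ and $h:\{0,1\}^t\to V_2$ with $g(z)=h(w)=j$, and all other entries independent and uniform.

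Seller 1 has the plateau cost $c_1$ with costly set $P$. His triggers are the pairs $\{a_i^0,a_i^1\}$ and the sets $a(v)\cup\{g(v)\}$. Seller 2 has the plateau cost $c_2$ with costly set $Q$. His triggers are the pairs $\{b_i^0,b_i^1\}$ and the sets $b(v)\cup\{h(v)\}$. By Proposition 2.3, both costs are in the class.

*Some seller is usually surcharged.* The sets $P$ and $Q$ are disjoint. By (1) with $S=Q\cup\{e_1\}$, the probability that some seller supplies one of his costly items is at most $2\alpha(\beta+1)/H\le1/5$. Otherwise $a(z)\subseteq T_1$ and $b(w)\subseteq T_2$, so whoever supplies $j$ is surcharged. Thus
$$\Pr[\text{seller 1 is surcharged}]+\Pr[\text{seller 2 is surcharged}]\ge4/5.\tag{2}$$

We show that each term is at most $7/20$. By symmetry, it suffices to consider seller 1. Let $\bar z$ be the bitwise complement of $z$. The set $D=a(\bar z)\cup\{j\}$ has $d$ items and meets all of his triggers. By (1), $c_2$ is irregular with probability at most $2\alpha U/G\le1/20$. By Lemma 2.6, it remains to prove that, for fixed coins and $f=f_{c_2}$,
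$$\Pr[f(P\cup D)>f(P)]\le3/10.\tag{3}$$

*The function $f$ says little about $j$.* Let $\Gamma$ consist of $Q$ and the labeled $b$-items. The address $w$ is independent of $\Gamma$. Given $(\Gamma,w)$, the item $j$ is uniform in $V_2$, so all entries of $h$ are independent and uniform in $V_2$. In particular, $h$ is independent of $w$ given $\Gamma$.

The cost $c_2$, and hence $f$, is a function of $(\Gamma,h)$. By Lemma 2.5, $f$ has entropy at most $C+1$. For independent $X_i$, the sum of the mutual informations $I(X_i;Y)$ is at most the entropy of $Y$ [5]. Therefore
$$I(j;f\mid\Gamma,w)=2^{-t}\sum_v I(h(v);f\mid\Gamma)\le\frac{C+1}{2^t}\le\frac1{25}.$$

Consider the *ideal* distribution in which $j$ is redrawn uniformly from $V_2$, independently of $f$ given $(\Gamma,w)$. By Pinsker's inequality [5], total variation distance is at most the square root of relative entropy. So the real and ideal distributions of $(\Gamma,w,f,j)$ are within distance $1/5$.

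Given $(\Gamma,w,h)$, the index $\ell$ is uniform, and $P'$ and $a(\bar z)$ are uniformly random disjoint subsets of $V_2\setminus\{j\}$ of sizes $\ell d$ and $t$. This rule depends only on $\Gamma$ and $j$. Extend the ideal distribution by the same rule. The distance remains at most $1/5$.

*In the ideal distribution, $D$ is a random link of a chain.* Condition on $(\Gamma,w,f)$. We have $|V_2|\ge m-2-(L-1)d-3t\ge Ld$. Order $V_2$ uniformly at random, and let $R_i$ be its first $id$ items. Then $(P',P'\cup D)$ is distributed as $(R_\ell,R_{\ell+1})$, with $\ell$ uniform and independent of the order. The integer sequence
$$f(b(w)\cup R_0)\le f(b(w)\cup R_1)\le\dots\le f(b(w)\cup R_L)$$
increases at most $H$ times. So the event in (3) has ideal probability at most $H/L=1/10$, and real probability at most $3/10$.

The left side of (2) is therefore at most $7/10$, a contradiction. □

**Corollary 2.1.** *With two sellers and polynomial communication, the best universally truthful ratio is at most $m+1$. It is $\Omega(m/\log m)$ for subadditive costs and $\Omega(m/\log^2m)$ for XOS costs.*

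PROOF. The upper bound is Proposition 2.2. For the lower bounds, apply Theorem 2.4 with $t$ a sufficiently large multiple of $\log m$. □

### 2.4 Truthfulness in Expectation

Lemma 2.5 is not available for this class, because an efficient mechanism can offer doubly exponentially many menus of lotteries [7]. We instead show that the mechanism is forced to solve a hard search problem.

**Theorem 2.7.** *There is an absolute constant $\gamma>0$ with the following property. Let $t,\beta\ge1$ be integers with $m\ge11000\,\alpha^2\beta^2t$. Consider two sellers with plateau costs of base $\beta$ and height $H=\lceil8\alpha\beta\rceil$ whose triggers have at most $t+1$ items. Every mechanism for this class that is truthful in expectation and has ratio $\alpha$ communicates at least $\gamma2^t-1$ bits.*

With $\beta=1$, polynomial communication forces $\alpha=\Omega(\sqrt{m/\log m})$. With $\beta=t$, the costs are XOS and the bound is $\Omega(\sqrt m/\log^{3/2}m)$.

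The first lemma takes the place of Lemma 2.6. Fix the cost function of one seller. Let $u(c)$ be the expected utility of the other seller when his cost is $c$ and he reports it truthfully.

**Lemma 2.8.** *Let $c$ be a plateau cost with costly set $P$, and let $P'\supseteq P$ meet all of its triggers. A seller with cost $c$ is surcharged with probability at most $u(q_P)-u(q_{P'})$. Moreover, $u(q_\emptyset)-u(q_S)\le H$ for every $S$.*

PROOF. Let $T$ be the bundle obtained by reporting $x$. A seller with cost $x'$ could report $x$, so
$$u(x')\ge u(x)+\mathbb E[x(T)-x'(T)].$$
The function $c-q_P$ is the indicator of a surcharge. Taking $(x,x')=(c,q_P)$ bounds its probability by $u(q_P)-u(c)$. Since $c\le q_{P'}$, taking $(x,x')=(q_{P'},c)$ gives $u(c)\ge u(q_{P'})$. For the last claim, take $(x,x')=(q_\emptyset,q_S)$. □

A *puzzle* is a pair $(\Phi_1,\Phi_2)$ of CNF formulas on the same $t$ variables. A *solution* is an assignment that satisfies both.

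We encode a puzzle in a *block* of $2t$ items, one for each literal. For an assignment $z$, let $X(z)$ be the true literals and $Y(z)$ the false ones. Both sellers have the triggers $\{v,\neg v\}$ for every variable $v$. For each clause of $\Phi_1$, seller 1 has a trigger consisting of the negations of its literals. For each clause of $\Phi_2$, seller 2 has a trigger consisting of its literals. The encoding has two properties.

- **(a)** If $z$ is a solution, then $Y(z)$ meets every trigger of seller 1, and $X(z)$ meets every trigger of seller 2.
- **(b)** Suppose that two bundles cover the block and neither contains a trigger of its seller. Then every pair $\{v,\neg v\}$ is split between them. So they meet the block in $X(z)$ and $Y(z)$ for some $z$, and this $z$ is a solution.

**Lemma 2.9.** *Let $m,\alpha,\beta,t,H$ be as in Theorem 2.7, and let $\mu$ be any distribution on solvable puzzles. From $(\Phi_1,\Phi_2)\sim\mu$ and independent shared randomness, one can build plateau costs $(c_1,c_2)$ such that $c_i$ depends on the puzzle only through $\Phi_i$. Every mechanism that is truthful in expectation and has ratio $\alpha$ then reveals a solution in its allocation with probability at least $1/2$.*

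PROOF. Let $L=8H$, so that $m\ge2tL^2$. Arrange $L^2$ disjoint blocks in an $L\times L$ grid. Fix a solution for every solvable puzzle. Give each block $(r,s)$ an independent puzzle from $\mu$. Let $X_{rs}$ and $Y_{rs}$ be the true and false literals of its fixed solution. Define the chains
$$P_\ell=\bigcup_{r\le\ell}\ \bigcup_s Y_{rs},\qquad Q_k=\bigcup_r\ \bigcup_{s\le k}X_{rs}\qquad(0\le\ell,k\le L).$$

Draw $\ell,k\in\{1,\dots,L\}$ uniformly and independently. Seller 1 has costly set $P_{\ell-1}$ and his triggers from all blocks of row $\ell$. Seller 2 has costly set $Q_{k-1}$ and his triggers from all blocks of column $k$.

The costly sets do not involve block $(\ell,k)$. So the profile does not depend on the solution of that block, and $c_i$ depends on its puzzle only through $\Phi_i$. We place the given puzzle there, and regard $\ell$, $k$, and the other blocks as shared randomness.

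By (a), the allocation $(M\setminus P_L,P_L)$ costs $2\beta$. Hence some seller supplies one of his costly items with probability at most $2\alpha\beta/H\le1/4$.

Condition on $k$ and on the puzzles of all $L^2$ blocks. This fixes $c_2$ and the chain $P_0\subseteq\dots\subseteq P_L$, while *$\ell$ remains uniform*. By (a), $P_\ell$ meets every trigger of seller 1. By Lemma 2.8, he is surcharged with probability at most
$$\frac1L\sum_{\ell=1}^L\big(u(q_{P_{\ell-1}})-u(q_{P_\ell})\big)=\frac{u(q_\emptyset)-u(q_{P_L})}{L}\le\frac HL=\frac18.$$
Exchanging rows and columns gives the same bound for seller 2.

So with probability at least $1/2$, neither bundle contains a costly item or a trigger of its seller. By (b), the allocation of block $(\ell,k)$ is then a solution. □

PROOF (of Theorem 2.7). We use the lower bound for set disjointness [13, 21]: a public-coin protocol that decides, with error at most $1/3$, whether two subsets of an $N$-element set intersect needs $\Omega(N)$ bits.

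Let the mechanism use $C$ expected bits. Represent $A,B\subseteq\{0,1\}^t$ by formulas with one clause for each excluded assignment. The solutions of this puzzle are the elements of $A\cap B$.

Take any distribution on intersecting pairs. Apply Lemma 2.9, and stop the mechanism after $4C$ bits. By Markov's inequality, it still finds an element of $A\cap B$ with probability at least $1/4$. Since this holds for every distribution, the minimax theorem gives one public-coin protocol of at most $4C$ bits that succeeds with probability at least $1/4$ on every intersecting pair.

Two more bits verify the answer, and four repetitions bring the error below $1/3$. Hence $4(4C+2)=\Omega(2^t)$. □

*Remark:* Theorems 2.4 and 2.7 hold for any larger number of sellers. Give the additional sellers cost $G$ (respectively $H$) for every nonempty bundle, and count their use as the supply of a costly item. The theorems also hold if the buyer refuses duplicates, since a partition is an allocation.

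For plateau costs, *the exponent $1/2$ is the true one*. We show this with an exponential mechanism [15] that weights the two sellers very unequally. Huang and Kannan [12] showed that exponential mechanisms can be made truthful in expectation. Computing payments by randomly rescaling a bid follows [2].

Let $K=\sqrt{m\ln m}$. Let $\nu(c_1,c_2)$ be the distribution on sets $S\subseteq M$ with weights
$$m^{-|S|}\exp\big(-c_1(S)-Kc_2(M\setminus S)\big),$$
and let $Z(c_1,c_2)$ be the total weight.

**Algorithm 2.2.**

1. Draw $S\sim\nu(c_1,c_2)$, and allocate $(S,M\setminus S)$.
2. Draw a public uniform $s\in[0,1]$, and then $S'\sim\nu(sc_1,c_2)$ and $S''\sim\nu(c_1,sc_2)$.
3. Pay $H+c_1(S)-c_1(S')$ to seller 1, and $H+c_2(M\setminus S)-c_2(M\setminus S'')$ to seller 2.

**Proposition 2.10.** *For two sellers with plateau costs of base 1 and any known height $H$, Algorithm 2.2 is truthful in expectation, has ratio $2\sqrt{m\ln m}+3$, and uses $O(m)$ expected bits.*

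PROOF. *Communication.* Seller 1 announces his costly set $P$. To sample from $\nu(sc_1,s'c_2)$ with $s,s'\in[0,1]$, seller 2 proposes $S\sim\nu(sq_P,s'c_2)$. Seller 1 accepts with probability $\exp(-s(c_1(S)-q_P(S)))\ge1/e$. They repeat until he accepts.

*Truthfulness.* For any functions $x,x'$, Jensen's inequality gives
$$\mathbb E_{S\sim\nu(x,c_2)}[x(S)-x'(S)]\le\ln Z(x',c_2)-\ln Z(x,c_2).\tag{4}$$
The derivative of $\ln Z(sx,c_2)$ in $s$ is $-\mathbb E_{\nu(sx,c_2)}[x(S)]$. So if seller 1 has cost $c_1$ and reports $x$, his expected utility is
$$H-\ln Z(0,c_2)+\ln Z(x,c_2)+\mathbb E_{\nu(x,c_2)}[x(S)-c_1(S)].$$
By (4), this is maximized at $x=c_1$. The same argument applies to seller 2, with $\ln Z$ divided by $K$.

*Ratio.* Let $(O,M\setminus O)$ be optimal. We have $Z(0,0)=(1+1/m)^m\le e$. Jensen's inequality, with $Z(c_1,c_2)$ bounded below by the weight of $O$, gives
$$K\,\mathbb E[c_2(M\setminus S)]\le\ln\frac{Z(0,0)}{Z(c_1,c_2)}\le1+m\ln m+K\cdot OPT.$$

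For seller 1, write each set as $A\cup B$ with $A\subseteq O$ and $B\subseteq M\setminus O$. We have $c_1(A)\le c_1(O)$ and
$$c_2(M\setminus(A\cup B))\ge c_2(M\setminus A)-c_2(M\setminus O).$$
Since $\sum_Bm^{-|B|}\le e$, summing the weights gives
$$Z(0,c_2)\le e^{1+c_1(O)+Kc_2(M\setminus O)}\,Z(c_1,c_2).$$
By (4) with $x=c_1$ and $x'=0$, we get $\mathbb E[c_1(S)]\le1+K\cdot OPT$. The ratio follows because $K\ge1$ and $OPT\ge1$. □

## 3. EXPLICIT BIDS

When the bids are short enough to be sent in full, the question becomes one of running time.

### 3.1 Lists of Asks

First consider the single-unit market of [23]. The bundles of the asks are public, and their prices are private nonnegative integers of any size. The mechanism accepts asks that cover $M$, and a seller bears the true price of each of his accepted asks. Here the observation of Nisan and Ronen [17] about VCG-based mechanisms extends to all truthful ones.

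**Proposition 3.1.** *Suppose that a polynomial-time mechanism for two sellers is truthful in expectation and has ratio $\alpha$, where $\log\alpha$ is polynomial in the numbers of items and asks. Then $\mathcal{NP}=\mathcal{RP}$.*

PROOF. Give seller 1 the $r$ sets of a SET COVER instance as asks. Let $\mathcal C$ be a minimum cover. Seller 2 has one ask, for $M$, at price $\lceil32\alpha r^3\rceil$. Consider two price vectors for seller 1.

The first is 0 on $\mathcal C$ and 1 elsewhere. Then $OPT=0$, so exactly $\mathcal C$ is accepted. Let $p$ be the expected payment.

The second is $4r$ everywhere. Let $\mathcal X$ be the set of his accepted asks, and $p'$ the expected payment.

Truthfulness gives $p\ge p'-r$ and $p'-4r\,\mathbb E|\mathcal X|\ge p-4r|\mathcal C|$. So $\mathbb E|\mathcal X|\le|\mathcal C|+1/4$.

Under the second vector, $OPT\le4r^2$, so seller 2 is used with probability at most $1/(8r)$. If he is not used, then $\mathcal X$ is a cover. The probability that he is not used and $|\mathcal X|>|\mathcal C|$ is therefore at most $1/4+|\mathcal C|/(8r)\le3/8$. Running the mechanism on the second vector thus finds a minimum cover with probability at least $1/2$. □

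### 3.2 Bids with Easy Supply Queries

In Proposition 3.1, the hardness lies within one seller's own covering problem. A *supply query* asks for a seller's most profitable bundle at given nonnegative item prices. Dobzinski and Vondrák [10] asked whether truthful auctions remain hard when the corresponding demand queries are easy. For reverse auctions the answer is yes.

Call a plateau cost *local* if its base is 2, every trigger has at most three items, and $M$ can be partitioned into groups of at most six items so that each trigger lies within a group. The bid lists the height, the costly set, and the triggers.

By Proposition 2.3, local costs are XOS, and two such bids of the same height can be cleared within a factor $3/2$ in polynomial time. A supply query is answered by comparing four bundles: $\emptyset$, $M$, $M\setminus P$, and the highest-priced subset of $M\setminus P$ that contains no trigger. The last is found group by group.

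**Theorem 3.2.** *Let $0<\epsilon<1/2$. Unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$, no polynomial-time mechanism for two sellers with local plateau costs is truthful in expectation and has ratio $m^{1/2-\epsilon}$ for all large $m$.*

PROOF. Satisfiability is $\mathcal{NP}$-complete for formulas with at most three literals per clause and at most three occurrences per variable [24]. Turn such a formula, with $t$ literal occurrences in total, into a puzzle. The formula $\Phi_1$ is the given one with a separate variable for each occurrence. The formula $\Phi_2$ uses two-literal clauses to make the copies of each variable equal. With $\beta=2$, all costs used in the proof of Lemma 2.9 are then local.

Choose $m$ polynomial in $t$ with $m^{2\epsilon}\ge44000\,t$. Then Lemma 2.9 applies with $\alpha=m^{1/2-\epsilon}$.

Let $\mathcal S$ be any nonempty set of satisfiable formulas of this size, and let $\mu$ be uniform on their puzzles. By Lemma 2.9, some choice of the shared randomness and the coins of the mechanism solves at least half of $\mathcal S$. This choice, including the solutions of the other blocks, has polynomial length. Hardwiring it gives a circuit of size polynomial in $t$ that finds satisfying assignments for at least half of $\mathcal S$.

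Start with all $2^{O(t\log t)}$ satisfiable formulas of this size, and repeat the argument on those that remain unsolved. After $O(t\log t)$ steps, none remain. Running all the circuits and checking their outputs decides satisfiability. □

## 4. CONCLUSIONS

We showed that the approximability of combinatorial reverse auctions with free disposal depends on honest sellers. For any fixed number $n\ge2$ of sellers with subadditive or XOS costs, universal truthfulness raises the ratio achievable with polynomial communication from logarithmic to linear, up to logarithmic factors. Truthfulness in expectation still loses nearly $\sqrt m$. Assuming $\mathcal{NP}\not\subseteq\mathcal P/\mathrm{poly}$, a loss of $m^{1/2-\epsilon}$ also occurs in polynomial time with explicit bids and easy supply queries.

Two gaps remain. For truthfulness in expectation, we determined the exponent only for plateau costs. For general subadditive costs it lies between $1/2$ and $1$. Also, our upper bound grows with the number of sellers, while our lower bounds do not.
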